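\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\risk}{\mathtt{R}}
\newcommand{\price}{\mathtt{P}}
\newcommand{\Sh}{\mathtt{Sh}}
\DeclareMathOperator{\avg}{avg}

\title{Derandomized Learning with Logarithmically Many Examples}
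\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how many extra examples it takes to make a randomized learner deterministic. For a learner that uses $r$ random bits, the known general methods need a number of examples that is at least nearly linear in $r$. We show that, for every bounded loss, $O(\log^2(r)/\alpha)$ extra examples remove all of the randomness while raising the expected risk by at most $\alpha$ on \emph{every} distribution. Since $\Omega(1/\alpha)$ examples are necessary, this determines the price of determinism up to logarithmic factors in $r$. For small constant $\alpha$, we place the price between $\log^{\star} r$ and $\log r\log\log r$, a gap that we do not close. Our proof treats the choice of a pseudorandom generator as a prediction problem with set-valued feedback, and solves that problem deterministically with a tournament. As applications, we derandomize proper learners for VC classes, learners with set-valued feedback, and Gibbs predictors, however many random bits they use.
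\end{abstract}

\section{Introduction}

In statistical learning, a learner receives independent examples from an unknown distribution and outputs a predictor, which is judged by its expected loss on a fresh example. Many learners also toss coins. Examples include Gibbs predictors \citep{mcallester2003}, the generic stable learning rule of \citet{shalev2010}, and the optimal proper learners of \citet{asilis2025}.

It is commonly held that these coins can be traded for data, and two general ways of making the trade are known. The first is \emph{extraction}: one reads random bits off the order in which some extra examples arrive \citep{vonneumann1951,elias1972,haussler1991}. Since $k$ examples have at most $k!$ orderings, producing $r$ bits in this way requires $k\log k\geq r$. The second is \emph{validation}: one runs the learner on all $2^r$ seeds and keeps the output that does best on the extra examples (see, for instance, \citealp{coregliano2024}). This takes $O(r/\alpha^2)$ examples if the risk may grow by $\alpha$. Under either method, a learner that draws a random model with a million parameters pays roughly in proportion to that million, even if it needed very few examples to begin with.

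What is the true exchange rate between random bits and examples? In particular, must the number of extra examples grow polynomially with $r$? The methods above leave this question open, and we know of no better general bound. Our contributions are as follows.

\begin{itemize}
\item[(1)] We show that $O(\log^2(r)/\alpha)$ extra examples suffice, for every bounded loss and every learner. For constant $\alpha$, the bound improves to $O(\log r\log\log r)$. The guarantee holds separately for each distribution. Moreover, the new learner always returns a predictor that the old one could have returned, so proper learners stay proper.

\item[(2)] We show that $\Omega(1/\alpha)$ extra examples are necessary, so (1) is optimal up to logarithmic factors in $r$. We also show that some dependence on $r$ is needed, by deriving an $\Omega(\log^{\star}r)$ lower bound from Shelah's cube lemma.

\item[(3)] As applications, we derandomize learners that use arbitrarily many random bits. For proper learning of a class of VC dimension $d$, the cost is $O(\log^2(d)/\alpha)$ examples. Consequently, for large $d$, randomization does not improve even the leading constant of proper learning. For prediction with $K$ labels, including under set-valued feedback, the cost is $O((\log\log K)^2/\alpha)$.
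\end{itemize}

To prove (1), we give up on producing a random seed and only look for a seed that the \emph{next example} cannot tell from an average one. We fix a large family of pseudorandom generators, each of which halves the length of the seed. Every example is fooled by all but a few of them, and so it reveals a \emph{set} of correct generators. We then show that a deterministic rule can use $q$ such sets to name a member of the next one, failing with probability at most $1/(q+1)$. Repeating this about $\log r$ times leaves a seed short enough for extraction.

Our results have three limitations. We do not determine the exact dependence on $r$, our guarantees concern expected risk, and our construction is not computationally efficient.

\subsection{Related Works}

The elimination of randomization from statistical procedures goes back to \citet{dvoretzky1951}, who treat finitely many atomless distributions. \citet{haussler1991} use the examples as a source of coins to show that randomized and deterministic polynomial PAC learning coincide. The general statement closest to ours is due to \citet{coregliano2024}, who derandomize learners with bounded losses by validating every seed. Randomness is known to be necessary in proper positive-only learning \citep{bendavid2026a,bendavid2026b}, and \citet{larsen2024} study derandomization in multi-distribution learning. Neither objective is the expected loss on one more training example, so those results are incomparable with ours. PAC learning with sets of correct labels is studied by \citet{hanneke2026}.

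Several of our tools are classical. The tournaments we use were shown to exist by \citet{erdos1963}, answering a question of Sch\"utte, and small dominating sets of tournaments were used as advice by \citet{ko1983}. Our generators are averaging samplers \citep{zuckerman1997}. Shrinking a universe repeatedly with samplers is familiar from leader election \citep{russell2001}, where, unlike here, the honest players hold true random bits. The input has served as a substitute for randomness in complexity theory \citep{goldreich2002} and, through hat puzzles, in auction design \citep{aggarwal2005}. Finally, one of our proofs uses the leave-one-out argument for stable compression schemes (see \citealp{bousquet2020}).

\subsection{Relation to Online Learning with Set-valued Feedback}

Our starting point is the model of \citet{raman2024}, in which the learner names one label and is correct if that label lies in a set revealed afterwards. They observe that set-valued feedback isolates the value of randomness. If every set omits only a few labels, then a label drawn from a spread-out measure is almost always correct, whereas an online adversary defeats any deterministic learner by omitting its prediction. They also show that, in the realizable setting, deterministic and randomized learnability agree when the set system has a finite Helly number.

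We use their separating set system in the opposite direction. We show that derandomizing an arbitrary statistical learner reduces to a few rounds of deterministic prediction for sets that omit few labels. This system has the largest possible Helly number, so their equivalence gives no useful bound for it. What makes it tractable here is that the sets are exchangeable, and so the next set cannot be aimed at the learner's prediction.

\section{Preliminaries}

\subsection{Notation}

Logarithms are to base $2$, and $\log^{\star}x$ is the number of times the logarithm must be applied to $x$ to reach a value at most $1$. We write $[N]=\{1,\ldots,N\}$. We regard $v\in[0,1]^N$ as a function on $[N]$ and put $\avg(v)=\frac1N\sum_{s}v(s)$. A \emph{generator} is a map $G:[N']\to[N]$, so that $\avg(v\circ G)$ is the average of $v$ over the outputs of $G$. A \emph{tournament} is a finite set in which, of any two distinct vertices, exactly one \emph{beats} the other. No vertex beats itself. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

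\subsection{Statistical Learning}

A learning problem consists of a measurable space $\Zcal$ of examples, a measurable space $\Wcal$ of predictors, and a measurable loss $\ell:\Wcal\times\Zcal\to[0,1]$.

\begin{definition}[Seeded Learner]
A learner with $n$ examples and $N$ seeds is a measurable map $\Acal:\Zcal^n\times[N]\to\Wcal$. Its risk on a distribution $\Dcal$ is
\[
\risk_{\Dcal}(\Acal):=\E\big[\ell(\Acal(\mathbf z,s),z_0)\big],
\]
where $\mathbf z\sim\Dcal^n$, $z_0\sim\Dcal$, and the uniform seed $s\in[N]$ are independent. The learner uses $r$ random bits if $N=2^r$, and it is deterministic if $N=1$.
\end{definition}

In Section \ref{sec:app}, we also consider general \emph{randomized learners}, which map each sample to an arbitrary probability measure on $\Wcal$. Their risk is defined by drawing the predictor from this measure.

\section{The Price of Determinism}

Once the training sample is fixed, a further example matters only through the losses that it assigns to the $N$ seeds. This suggests the following quantity.

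\begin{definition}[Price of Determinism]
A selection rule with $k$ examples and $N$ seeds is a Borel map $\sigma:([0,1]^N)^k\to[N]$. Its price is
\[
\sup_{\Dcal}\;\E_{v_0,\ldots,v_k\sim\Dcal}\big[v_0(\sigma(v_1,\ldots,v_k))-\avg(v_0)\big],
\]
where $\Dcal$ ranges over distributions on $[0,1]^N$ and the draws are independent. We let $\price(k,N)$ denote the infimum of the prices of all such rules.
\end{definition}

Clearly $\price(k,N)\leq1$, and $\price(k,N)$ is non-increasing in $k$. Lemma \ref{lem:complete} shows that it is exactly the worst-case cost of derandomizing with $k$ extra examples.

\begin{lemma}[Selection Captures Derandomization]\label{lem:complete}
Let $\sigma$ be a selection rule with $k$ examples, $N$ seeds and price at most $\rho$. For every learning problem and every learner $\Acal$ with $n$ examples and $N$ seeds, there is a deterministic learner $\Acal'$ with $n+k$ examples such that
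\[
\risk_{\Dcal}(\Acal')\leq\risk_{\Dcal}(\Acal)+\rho\qquad\text{for every }\Dcal,
\]
and every output of $\Acal'$ is an output of $\Acal$. Conversely, there are a problem and a learner $\Acal$ with $N$ seeds for which no $\Acal'$ satisfies this inequality with $\rho<\price(k,N)$.
\end{lemma}

\begin{proof}
Given $\mathbf z\in\Zcal^n$ and further examples $z_i$, put $v_i(s)=\ell(\Acal(\mathbf z,s),z_i)$. Let $\Acal'$ output $\Acal(\mathbf z,\sigma(v_1,\ldots,v_k))$. Conditioned on $\mathbf z$, the vectors $v_0,\ldots,v_k$ are i.i.d., which gives the inequality. For the converse, take $\Zcal=[0,1]^N$, $\Wcal=[N]$ and $\ell(s,v)=v(s)$, and let $\Acal$ output its seed without looking at any example. A deterministic learner with $k$ examples is then the same thing as a selection rule.
\end{proof}

The linear cost of validation is not an artifact of its analysis, as the next example shows.

\begin{example}
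Let $N=2^r$. Let $v$ have independent fair bits in its first $\lfloor N/100\rfloor$ coordinates and zeros elsewhere, so that $\avg(v)\leq1/100$. Consider the rule that returns the first seed of least empirical loss, and suppose $k\leq r/2$. With probability at least $1-(1-N^{-1/2})^{\lfloor N/100\rfloor}$, one of the random coordinates vanishes on all $k$ examples. The rule then returns a seed of expected loss $1/2$. Its price is therefore at least $0.49-o(1)$ as $r\to\infty$, and the same holds for any other fixed order of breaking ties.
\end{example}

\section{Upper Bounds}\label{sec:upper}

\subsection{Deterministic Prediction with Set-valued Feedback}

For a finite label space $\Ycal$, let $\Scal_t(\Ycal):=\{S\subseteq\Ycal:|\Ycal\setminus S|\leq t\}$. Suppose that we see $q$ independent sets from an unknown distribution on $\Scal_t(\Ycal)$ and must name a member of the next one.

If the labels were the natural numbers, we could name a label larger than all those omitted so far. This fails only when the next set omits a larger label than each of the others does. A finite linear order does not support this rule, because it has a top element. However, the argument never uses transitivity, so we may replace the order by a tournament.

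\begin{lemma}[Tournament Predictor]\label{lem:tournament}
For all integers $q,t\geq1$, there is a tournament $V$ on $8^{qt}$ vertices with the following property. For the label space $\Ycal=V^q$, there is a map $\psi:\Scal_t(\Ycal)\to V$ such that
\[
u\notin S\quad\Longrightarrow\quad\psi(S)\text{ beats every entry of }u.
\]
Consequently, if $S_0,\ldots,S_q\in\Scal_t(\Ycal)$ are i.i.d., then $\mathbb P\big[(\psi(S_1),\ldots,\psi(S_q))\notin S_0\big]\leq\frac1{q+1}$.
\end{lemma}

\begin{proof}
Let $m=qt$. Following \citet{erdos1963}, orient the complete graph on $8^m$ vertices uniformly at random. The probability that some $m$ vertices are not all beaten by a common vertex is at most
\[
8^{m^2}(1-2^{-m})^{8^m-m}\leq\exp\big(3m^2\ln2-4^m+\tfrac12\big)<1,
\]
where we used $4^m\geq4m^2$. Hence there is a tournament $V$ in which every set of at most $m$ vertices is beaten by a common vertex. The labels omitted by $S\in\Scal_t(\Ycal)$ have at most $qt=m$ entries in total. Let $\psi(S)$ be a vertex that beats all of these entries.

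For the last claim, a failure means that $\psi(S_0)$ beats each of $\psi(S_1),\ldots,\psi(S_q)$. At most one of the $q+1$ indices can have a vertex that beats the vertices of all other indices. By exchangeability, index $0$ does so with probability at most $1/(q+1)$.
\end{proof}

The important feature of Lemma \ref{lem:tournament} is that $\log|\Ycal|=3q^2t$ is only linear in $t$.

\subsection{Halving the Seed}

We now attach a random generator $G_u:[N']\to[N]$ to each label $u$, and call $u$ correct for a loss vector $v$ if $\avg(v\circ G_u)$ is not much larger than $\avg(v)$. Roughly speaking, making one label incorrect uses up $N'$ of the $N$ degrees of freedom of $v$. As long as $\log|\Ycal|$ is at most about $N'$, every $v$ therefore has at most about $t=N/N'$ incorrect labels. Lemma \ref{lem:tournament} needs $\log|\Ycal|$ to be about $t$, and the two requirements meet at $N'\approx\sqrt N$. Lemma \ref{lem:halving}, proved in Appendix \ref{app:halving}, makes this precise.

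\begin{lemma}[Seed Halving]\label{lem:halving}
Let $N\geq1$ and $1\leq q\leq k$ be integers, and put $N'=3k^4\lceil\sqrt N\rceil$. There are a tournament $V$, a Borel map $\phi:[0,1]^N\to V$, and generators $G_u:[N']\to[N]$ for $u\in V^q$, such that for all $v\in[0,1]^N$ and $u\in V^q$,
\[
\avg(v\circ G_u)>\avg(v)+\frac1k\quad\Longrightarrow\quad\phi(v)\text{ beats every entry of }u.
\]
\end{lemma}

\subsection{Removing the Seed}

Iterating Lemma \ref{lem:halving} gives our main result.

\begin{theorem}[Derandomization]\label{thm:upper}
There is a universal constant $C$ such that for all $k,N\geq2$,
\[
\price(k,N)\leq C\,\frac{\lambda\,\min\{\lambda,\log k\}}{k},\qquad\text{where }\lambda=\log\Big(2+\frac{\log N}{\log k}\Big).
\]
\end{theorem}

For $N=2^r$ we have $\lambda\leq\log(2+r)$. Combining Theorem \ref{thm:upper} with Lemma \ref{lem:complete} and solving for $k$ yields Corollary \ref{cor:main}.

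\begin{corollary}[Examples for Random Bits]\label{cor:main}
Let $r\geq2$ and $\alpha\in(0,\frac12]$. For every learning problem and every learner $\Acal$ with $n$ examples and $r$ random bits, there is a deterministic learner $\Acal'$ with
\[
n+O\Big(\frac{\log r}{\alpha}\,\min\Big\{\log r,\ \log\frac{\log r}{\alpha}\Big\}\Big)
\]
examples such that $\risk_{\Dcal}(\Acal')\leq\risk_{\Dcal}(\Acal)+\alpha$ for every $\Dcal$. Every output of $\Acal'$ is an output of $\Acal$.
\end{corollary}

The proof of Theorem \ref{thm:upper} is in Appendix \ref{app:upper}. Algorithm \ref{alg:main} achieves the bound $O(\lambda^2/k)$. It halves the seed $O(\lambda)$ times, each time with a fresh block of examples, and then chooses among the remaining $\mathrm{poly}(k)$ seeds by extraction. For the bound $O(\lambda\log k/k)$, we let all levels share one pool of examples. Sharing requires a little randomness of its own, which we remove with Algorithm \ref{alg:main}.

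\begin{algorithm}[h]
\caption{Iterated Seed Halving}\label{alg:main}
\KwIn{Loss vectors $v_1,\ldots,v_{2k}\in[0,1]^N$}
Let $\Lambda$ be the least positive integer with $N\leq k^{2^{\Lambda}}$, and let $q=\lfloor k/\Lambda\rfloor$.

Initialize $N_0=N$, and let $F_0$ be the identity map on $[N]$.

\For{$j=1,\ldots,\Lambda$}{
Apply Lemma \ref{lem:halving} to $(N_{j-1},q,k)$ to get $N_j$, a map $\phi_j$, and generators $G^j_u$.

Set $u=\big(\phi_j(v_i\circ F_{j-1})\big)_{(j-1)q<i\leq jq}$.

Update $F_j=F_{j-1}\circ G^j_u$.
}
Apply the rule of Lemma \ref{lem:short} to $v_{k+1}\circ F_{\Lambda},\ldots,v_{2k}\circ F_{\Lambda}$ to get $s\in[N_{\Lambda}]$.

Return $F_{\Lambda}(s)$.
\end{algorithm}

\noindent\textbf{Remark.} At constant accuracy, $k$ examples replace $2^{\Omega(k/\log k)}$ random bits. This is far more than they need contain. On a distribution with two atoms, for instance, the sample has at most $k$ bits of entropy, and the selected seed is nowhere near uniform.

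\section{Lower Bounds}\label{sec:lower}

Our next result shows that the rate $1/k$ cannot be improved, and that the dependence on $N$ cannot be removed entirely.

\begin{theorem}[Lower Bounds on the Price]\label{thm:lower}
There is a universal constant $c>0$ such that for all $k,N\geq2$,
\begin{itemize}
\item[(i)] $\price(k,N)\geq\frac1{16k}$.
\item[(ii)] $\price(k,N)\geq c\,\min\big\{1,\frac{\log^{\star}N-\log^{\star}k}{k}\big\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (i) uses the adversary of \citet{raman2024}, which omits the label that the deterministic learner is about to name. Part (ii) needs many examples, each of which does this against all samples formed from the others. Such a configuration is supplied by the cube lemma from Shelah's proof of the Hales--Jewett theorem.

Together, Theorems \ref{thm:upper} and \ref{thm:lower} give $\frac1{16}\leq k\,\price(k,2^r)\leq O(\log^2r)$ for all $k,r\geq2$. For a small constant $\alpha$, the number of examples needed to replace $r$ bits lies between $\Omega(\log^{\star}r)$ and $O(\log r\log\log r)$.

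\vspace{5pt}
\noindent\textbf{Remark.} We leave the exact order in this range open. By Lemma \ref{lem:cube}, an upper bound of $O(\log^{\star}r)$ would show that tower-type growth is unavoidable in the cube lemma. To our knowledge, the true growth rate in that lemma is itself open (see \citealp{conlon2015}).

\section{Applications}\label{sec:app}

Because Theorem \ref{thm:upper} depends so weakly on $N$, even a very wasteful discretization of a learner's randomness is affordable. We use this to derandomize learners with no bound on their number of random bits. In this section the example space is countable, which avoids questions of measurability. The proofs are in Appendix \ref{app:app}.

\subsection{Proper Learning of VC Classes}

\begin{corollary}[Derandomization for VC Classes]\label{cor:vc}
Suppose that $\ell$ takes values in $\{0,1\}$ and that the class $\{z\mapsto\ell(w,z):w\in\Wcal\}$ has VC dimension at most $d$, where $d\geq2$. For every randomized learner $\Acal$ with $n$ examples and every $k\geq2$, there is a deterministic learner $\Acal'$ with $n+k$ examples and outputs in $\Wcal$ such that
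\[
\risk_{\Dcal}(\Acal')\leq\risk_{\Dcal}(\Acal)+O\Big(\frac{\log^2d}{k}\Big)\qquad\text{for every }\Dcal.
\]
\end{corollary}

With the same discretization, the bound for validation is of order $\sqrt{(d+\log k)/k}$, which is no better than learning from scratch. In contrast, the overhead in Corollary \ref{cor:vc} is of lower order than the optimal error itself. For a binary class $\Hcal$, let $\varepsilon_{\mathrm{rand}}(n)$ and $\varepsilon_{\mathrm{det}}(n)$ be the minimax expected excess risks of randomized and deterministic \emph{proper} learners with $n$ examples. The worst case may be taken over realizable distributions or over all distributions.

\begin{corollary}[Leading Constant of Proper Learning]\label{cor:leading}
Let $\Hcal$ have VC dimension $d\geq2$, and put $\gamma=\log(d)/\sqrt d$. For all $n\geq d$,
\[
\varepsilon_{\mathrm{det}}\big(\lceil(1+\gamma)n\rceil\big)\leq\big(1+O(\gamma)\big)\,\varepsilon_{\mathrm{rand}}(n).
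\]
\end{corollary}

This holds for each class separately, even though the optimal rate of proper learning varies among classes of the same VC dimension \citep{bousquet2020}.

\subsection{Set-valued Feedback and Gibbs Predictors}

Consider supervised learning with a label space $\Ycal$ of size $K\geq2$. Here $\Wcal=\Ycal^{\Xcal}$, each example $z$ includes an instance $x\in\Xcal$, and $\ell(w,z)\in[0,1]$ depends on $w$ only through $w(x)$.

\begin{corollary}[Derandomization with $K$ Labels]\label{cor:labels}
For every randomized learner $\Acal$ with $n$ examples and every $k\geq2$, there is a deterministic learner $\Acal'$ with $n+k$ examples such that
\[
\risk_{\Dcal}(\Acal')\leq\risk_{\Dcal}(\Acal)+O\Big(\frac{(\log\log(4K))^2}{k}\Big)\qquad\text{for every }\Dcal.
\]
\end{corollary}

Under set-valued feedback, we may compare this with rounding by the Helly number $h$ of the set system, as in \citet{raman2024}. For any measure $\mu$ on $\Ycal$, any $h$ sets with $\mu(S)>1-1/h$ intersect, so all such sets share a label. Predicting that label multiplies the risk by at most $h$. For multilabel classification over $b$ binary labels, with a prediction counted as correct within Hamming distance $a<b$, this factor is $2^{a+1}$ \citep{alon2024}. Corollary \ref{cor:labels} replaces it by an additive $O(\log^2(2b)/k)$, for every radius $a$.

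Taking $\Xcal$ to be a single point covers any finite set of models. If models are described by $b$ bits, then a deterministic learner with $k$ held-out examples matches the expected risk of any Gibbs predictor up to $O(\log^2(2b)/k)$, and it outputs a single model.

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2005)]{aggarwal2005}
G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica, and M.~Sudan. Derandomization of auctions. In \emph{STOC}, 2005.

\bibitem[Alon et~al.(2024)]{alon2024}
N.~Alon, Z.~Jin, and B.~Sudakov. The Helly number of Hamming balls and related problems. arXiv preprint, 2024.

\bibitem[Asilis et~al.(2025)]{asilis2025}
J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.

\bibitem[Assouad(1983)]{assouad1983}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3), 1983.

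\bibitem[Ben-David et~al.(2026a)]{bendavid2026a}
S.~Ben-David, F.~Mansouri, A.~Mehrotra, and M.~Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

\bibitem[Ben-David et~al.(2026b)]{bendavid2026b}
S.~Ben-David, F.~Mansouri, and A.~Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

\bibitem[Bousquet et~al.(2020)]{bousquet2020}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Conlon et~al.(2015)]{conlon2015}
D.~Conlon, J.~Fox, C.~Lee, and B.~Sudakov. On the grid Ramsey problem and related questions. \emph{International Mathematics Research Notices}, 2015.

\bibitem[Coregliano and Malliaris(2024)]{coregliano2024}
L.~N. Coregliano and M.~Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

\bibitem[Dvoretzky et~al.(1951)]{dvoretzky1951}
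A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22(1), 1951.

\bibitem[Elias(1972)]{elias1972}
P.~Elias. The efficient construction of an unbiased random sequence. \emph{Annals of Mathematical Statistics}, 43(3), 1972.

\bibitem[Erd\H{o}s(1963)]{erdos1963}
P.~Erd\H{o}s. On a problem in graph theory. \emph{The Mathematical Gazette}, 47, 1963.

\bibitem[Goldreich and Wigderson(2002)]{goldreich2002}
O.~Goldreich and A.~Wigderson. Derandomization that is rarely wrong from short advice that is typically good. In \emph{RANDOM}, 2002.

\bibitem[Hanneke et~al.(2026)]{hanneke2026}
S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri, and K.~Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

\bibitem[Haussler et~al.(1991)]{haussler1991}
D.~Haussler, M.~Kearns, N.~Littlestone, and M.~K. Warmuth. Equivalence of models for polynomial learnability. \emph{Information and Computation}, 95(2), 1991.

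\bibitem[Ko(1983)]{ko1983}
K.-I. Ko. On self-reducibility and weak P-selectivity. \emph{Journal of Computer and System Sciences}, 26(2), 1983.

\bibitem[Larsen et~al.(2024)]{larsen2024}
K.~G. Larsen, O.~Montasser, and N.~Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

\bibitem[McAllester(2003)]{mcallester2003}
D.~A. McAllester. PAC-Bayesian stochastic model selection. \emph{Machine Learning}, 51(1), 2003.

\bibitem[Raman et~al.(2024)]{raman2024}
V.~Raman, U.~Subedi, and A.~Tewari. Online learning with set-valued feedback. In \emph{COLT}, 2024.

\bibitem[Russell and Zuckerman(2001)]{russell2001}
A.~Russell and D.~Zuckerman. Perfect information leader election in $\log^*n+O(1)$ rounds. \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.

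\bibitem[Shelah(1988)]{shelah1988}
S.~Shelah. Primitive recursive bounds for van der Waerden numbers. \emph{Journal of the American Mathematical Society}, 1(3), 1988.

\bibitem[Talagrand(1994)]{talagrand1994}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22(1), 1994.

\bibitem[von Neumann(1951)]{vonneumann1951}
J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12, 1951.

\bibitem[Zuckerman(1997)]{zuckerman1997}
D.~Zuckerman. Randomness-optimal oblivious sampling. \emph{Random Structures \& Algorithms}, 11(4), 1997.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Halving the Seed}\label{app:halving}

\begin{proof}(of Lemma \ref{lem:halving})
Let $t=\lceil\sqrt N\rceil$, so that $N'=3k^4t$. Take $V$, $\Ycal=V^q$ and $\psi$ from Lemma \ref{lem:tournament}, and note that $|\Ycal|=2^{3q^2t}\leq2^{3k^2t}$. Draw all of the values $G_u(i)$, for $u\in\Ycal$ and $i\in[N']$, independently and uniformly from $[N]$.

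Fix $T\subseteq\Ycal$ with $|T|=t$ and a vector $v\in\{0,1\}^N$. By Hoeffding's inequality for $tN'$ independent terms, the inequality
\begin{equation}\label{eq:sampler}
\frac1t\sum_{u\in T}\avg(v\circ G_u)\leq\avg(v)+\frac1k
\end{equation}
fails with probability at most $\exp(-2tN'/k^2)=\exp(-6k^2t^2)$. The number of pairs $(T,v)$ is at most $|\Ycal|^t\,2^N\leq2^{4k^2t^2}$. By a union bound, we can fix generators for which \eqref{eq:sampler} holds for all of these pairs. Both sides of \eqref{eq:sampler} are affine in $v$, so it also holds for every $v\in[0,1]^N$.

Define the set of correct labels of $v$ by
\[
S(v):=\Big\{u\in\Ycal:\avg(v\circ G_u)\leq\avg(v)+\frac1k\Big\}.
\]
If $S(v)$ omitted $t$ labels, those labels would violate \eqref{eq:sampler}. Thus $S(v)\in\Scal_t(\Ycal)$, and $\phi(v):=\psi(S(v))$ has the required property. The map $\phi$ is Borel because $S(v)$ is determined by finitely many linear inequalities in $v$.
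\end{proof}

\subsection{Short Seeds}

When there are only polynomially many seeds, we use the extraction method of \citet{elias1972}. It can fail only if the sample is nearly constant, and in that case the next example is easy to guess.

\begin{lemma}[Polynomially Many Seeds]\label{lem:short}
If $k\geq484$ and $N\leq k^{10}$, then there is a selection rule with $k$ examples, $N$ seeds and price at most $23/k$.
\end{lemma}

\begin{proof}
Let $M$ be the number of distinct rearrangements of the sequence $(v_1,\ldots,v_k)$. Note that $M$ depends only on the underlying multiset.

\textbf{Case I: $M\geq Nk$.} Order the rearrangements lexicographically, and return the seed that is congruent modulo $N$ to the rank of the observed sequence. Conditioned on the multiset and on $v_0$, the rank is uniform on $[M]$. Each seed is therefore returned with probability at most $\frac1N+\frac1M$, and the conditional expected loss is at most $\avg(v_0)+N/M\leq\avg(v_0)+1/k$.

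\textbf{Case II: $M<Nk$.} We claim that some vector $v^{\star}$ occurs at least $k-21$ times. Suppose not. Then there is a set of vectors whose total multiplicity $a$ satisfies $22\leq a\leq k-22$. Indeed, if some vector occurs at least $22$ times, we take it alone. Otherwise, we add vectors one at a time until the total reaches $22$, at which point it is at most $42$. Different choices of the $a$ positions occupied by these vectors give different rearrangements. Since $k\geq22^2$, we get
\[
M\geq\binom ka\geq\binom k{22}\geq\Big(\frac k{22}\Big)^{22}\geq k^{11}\geq Nk,
\]
a contradiction.

In this case, return the first seed $s$ that minimizes $v^{\star}(s)$. Then $v_0(s)-\avg(v_0)$ is at most $0$ if $v_0=v^{\star}$, and at most $1$ otherwise. If Case II occurs and $v_0\neq v^{\star}$, then all but at most $22$ of the vectors $v_0,\ldots,v_k$ are equal, and $v_0$ is one of the exceptions. By exchangeability, this has probability at most $22/(k+1)$.

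Adding the contributions of the two cases bounds the price by $\frac1k+\frac{22}{k+1}\leq\frac{23}k$.
\end{proof}

\subsection{Fresh Examples at Every Level}

In this subsection and the next, $k\geq484$, and $\Lambda$ is the least positive integer with $N\leq k^{2^{\Lambda}}$. We put $N_0=N$ and $N_j=3k^4\lceil\sqrt{N_{j-1}}\rceil$. Since $N_j\leq6k^4\sqrt{N_{j-1}}$, induction gives $N_j\leq(6k^4)^2N^{2^{-j}}$. In particular,
\begin{equation}\label{eq:size}
N_{\Lambda}\leq36k^9\leq k^{10}.
\end{equation}

\begin{lemma}[Guarantee with Fresh Examples]\label{lem:fresh}
There is a selection rule with $2k$ examples, $N$ seeds and price at most $25\Lambda^2/k$.
\end{lemma}

\begin{proof}
If $\Lambda>k$, then any rule will do. Otherwise $1\leq q\leq k$, and we use Algorithm \ref{alg:main}. Fix a level $j$ and condition on the first $j-1$ blocks, which determine $F_{j-1}$. The $q+1$ vertices $\phi_j(v_i\circ F_{j-1})$, for $i=0$ and for $i$ in block $j$, are then i.i.d. As in Lemma \ref{lem:tournament}, the vertex of $v_0$ beats all of the others with probability at most $1/(q+1)\leq\Lambda/k$. Outside this event, Lemma \ref{lem:halving} gives $\avg(v_0\circ F_j)\leq\avg(v_0\circ F_{j-1})+1/k$. Since all averages lie in $[0,1]$,
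\[
\E[\avg(v_0\circ F_j)]\leq\E[\avg(v_0\circ F_{j-1})]+\frac{\Lambda+1}{k}.
\]

Next, condition on $v_1,\ldots,v_k$, which determine $F_{\Lambda}$. The vectors $v_i\circ F_{\Lambda}$, for $i\in\{0,k+1,\ldots,2k\}$, are then i.i.d. By \eqref{eq:size} and Lemma \ref{lem:short}, the seed $s$ chosen in the last step satisfies $\E[v_0(F_{\Lambda}(s))]\leq\E[\avg(v_0\circ F_{\Lambda})]+23/k$. Summing over the levels, the price is at most $(\Lambda^2+\Lambda+23)/k\leq25\Lambda^2/k$.
\end{proof}

\subsection{Sharing Examples Between Levels}

Algorithm \ref{alg:main} loses a factor of $\Lambda$ by splitting its sample into blocks. Algorithm \ref{alg:shared} instead uses the whole sample at every level, but lets only a few examples influence each choice.

\begin{algorithm}[h]
\caption{Seed Halving with a Shared Pool}\label{alg:shared}
\KwIn{A nonempty pool of at most $k$ loss vectors in $[0,1]^N$}
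Let $F_0$ be the identity map on $[N]$.

\For{$j=1,\ldots,\Lambda$}{
Apply Lemma \ref{lem:halving} to $(N_{j-1},k,k)$ to get a map $\phi_j$ and generators $G^j_u$.

Assign to each member $v$ of the pool the vertex $\phi_j(v\circ F_{j-1})$.

Scan the pool in a fresh uniformly random order. \emph{Keep} a member if its vertex beats the vertices of all members kept so far at this level.

Let $u$ list the kept vertices in order, repeating the last one to reach length $k$.

Update $F_j=F_{j-1}\circ G^j_u$.
}
Return $F_{\Lambda}(s)$ for a uniformly random $s\in[N_{\Lambda}]$.
\end{algorithm}

The first member scanned is always kept, so $u$ is well defined.

\begin{lemma}[Guarantee with a Shared Pool]\label{lem:shared}
We have $\price(3k,N)=O\big((\Lambda\log k+\log^2k)/k\big)$.
\end{lemma}

\begin{proof}
We may assume that $\Lambda\leq k$, since otherwise the claim is trivial.

We first show that each level keeps at most $\log(k+1)$ members in expectation. Condition on the pool and on all earlier levels. Call a member \emph{alive} if its vertex beats the vertices of all members kept so far. A member that has been scanned is not alive, because it was either kept or failed to beat a kept vertex. Therefore, given the scan so far, the next kept member is uniform among the alive ones.

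We claim that with $a$ alive members, the expected number of further kept members is at most $\log(a+1)$. This is clear for $a=0$. For $a\geq1$, let $a'<a$ be the number of members that are alive after the next one is kept. These are the currently alive members that beat it. Each pair of alive members contributes at most one win, so $\E[a']\leq\binom a2/a=(a-1)/2$. By induction and Jensen's inequality, the expected number is at most
\[
1+\E[\log(a'+1)]\leq1+\log\frac{a+1}{2}=\log(a+1).
\]

Now let $v_0,\ldots,v_{k-1}$ be i.i.d. We compare the \emph{large run}, on the pool $v_0,\ldots,v_{k-1}$, with the \emph{small run}, on the pool $v_1,\ldots,v_{k-1}$. We couple the two by deleting index $0$ from each random order of the large run, which leaves independent uniform orders. In the large run, all $k$ indices are equally likely to be kept at some level. Hence index $0$ is kept at some level with probability at most $\Lambda\log(k+1)/k$.

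Suppose that index $0$ is never kept. By induction on $j$, the two runs then keep the same members and compute the same maps $F_j$. Moreover, at each level the vertex of $v_0$ fails to beat some entry of $u$. Lemma \ref{lem:halving} then gives $\avg(v_0\circ F_{\Lambda})\leq\avg(v_0)+\Lambda/k$. It follows that the small run satisfies
\begin{equation}\label{eq:shared}
\E[v_0(F_{\Lambda}(s))]=\E[\avg(v_0\circ F_{\Lambda})]\leq\E[\avg(v_0)]+\frac{\Lambda\,(1+\log(k+1))}{k}.
\end{equation}

Finally, we remove the randomness of the small run. It is a learner with $k-1$ examples for the problem $\Zcal=[0,1]^N$, $\Wcal=[N]$, $\ell(s,v)=v(s)$. Its seed consists of $\Lambda$ orders and an element of $[N_{\Lambda}]$. By \eqref{eq:size}, its number of seeds is
\[
N^{\star}=((k-1)!)^{\Lambda}\,N_{\Lambda}\leq k^{k\Lambda+10}\leq k^{2k^2}.
\]
The least positive integer $\Lambda^{\star}$ with $N^{\star}\leq k^{2^{\Lambda^{\star}}}$ is thus at most $2\log k+2$. By Lemmas \ref{lem:fresh} and \ref{lem:complete}, a further $2k$ examples make this learner deterministic and add at most $25(2\log k+2)^2/k$ to the right side of \eqref{eq:shared}. The result is a selection rule with fewer than $3k$ examples and the claimed price.
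\end{proof}

\subsection{Combining the Two Bounds}

\begin{proof}(of Theorem \ref{thm:upper})
For $k\geq484$, apply Lemma \ref{lem:fresh} if $\Lambda\leq\log k$ and Lemma \ref{lem:shared} otherwise. This gives
\[
\price(3k,N)=O\Big(\frac{\Lambda\min\{\Lambda,\log k\}}{k}\Big).
\]
Now let $k'\geq2$ be the number of examples in the theorem, and let $\lambda=\log(2+\log N/\log k')\geq1$. If $k'<1452$, the theorem holds for large $C$ because $\price(k',N)\leq1$. Otherwise, take $k=\lfloor k'/3\rfloor$. Then $k\geq k'/4$ and $\log k\geq\frac12\log k'$, so that $\Lambda\leq\lambda+2\leq3\lambda$. The theorem follows from $\price(k',N)\leq\price(3k,N)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of (i) in Theorem \ref{thm:lower}}

Let $\sigma$ be a selection rule, and let $s$ be its output when all $k$ examples are the zero vector. Let $\Dcal$ give mass $p=1/(4k)$ to the indicator vector of $s$ and the remaining mass to the zero vector. The expected loss of $\sigma$ is at least $p(1-p)^k\geq3p/4$, whereas $\E[\avg(v_0)]=p/N\leq p/2$. The price of $\sigma$ is therefore at least $p/4=1/(16k)$.

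\subsection{Proof of (ii) in Theorem \ref{thm:lower}}

We first recall the cube lemma. For a tuple $(e_1,\ldots,e_m)$ of two-element subsets of $[n]$, write $e_{-j}$ for the tuple with $e_j$ deleted. Let $\Sh(\kappa,m)$ be the least $n$ with the following property. Whenever, for each $j\in[m]$, a map $\chi_j$ assigns one of $\kappa$ colors to every pair $(e_{-j},a)$ with $a\in[n]$, there are two-element sets $e_j=\{a_j,b_j\}$ such that
\[
\chi_j(e_{-j},a_j)=\chi_j(e_{-j},b_j)\qquad\text{for all }j\in[m].
\]
The cube lemma of \citet{shelah1988} states that
\begin{equation}\label{eq:shelah}
\Sh(\kappa,1)=\kappa+1\qquad\text{and}\qquad\Sh(\kappa,m+1)\leq\kappa^{\Sh(\kappa,m)^{2m}}+1.
\end{equation}
To see the recursion, restrict $e_1,\ldots,e_m$ to subsets of $[\Sh(\kappa,m)]$. By the pigeonhole principle, two points receive the same color from $\chi_{m+1}$ for all such choices. Take these two points as $e_{m+1}$, and then choose $e_1,\ldots,e_m$ by induction.

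\begin{lemma}[From Cubes to Hard Distributions]\label{lem:cube}
If $1\leq m\leq8k$ and $\Sh(2^{m^k},m)\leq\exp(N/8)$, then $\price(k,N)\geq\frac m{64k}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $\exp(-N/8)$ fraction of $\{0,1\}^N$. We can therefore greedily choose $n=\Sh(2^{m^k},m)$ strings whose pairwise distances exceed $N/4$. Identify these strings with $[n]$. For a pair $e=\{a,b\}$ of them, define the loss vector $v^e(s)=\ind\{a(s)=b(s)\}$, and note that $\avg(v^e)\leq3/4$.

Fix a selection rule $\sigma$. Given pairs $e_1,\ldots,e_m$, each index sequence $I\in\{0,\ldots,m\}^k$ describes a sample, in which index $0$ stands for the zero vector and index $i\geq1$ stands for $v^{e_i}$. Let $s_I$ be the output of $\sigma$ on this sample. There are $m^k$ sequences $I$ that avoid a given index $j\in[m]$, and for each of them $s_I$ depends only on $e_{-j}$. We may thus define
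\[
\chi_j(e_{-j},a):=\big(a(s_I)\big)_{I\text{ avoids }j},
\]
which takes at most $2^{m^k}$ values. By the choice of $n$, there are pairs $e_1,\ldots,e_m$ such that $v^{e_j}(s_I)=1$ for every $j\in[m]$ and every $I$ that avoids $j$.

Let $\Dcal$ draw each index $j\in[m]$ with probability $p=1/(8k)$, draw index $0$ otherwise, and output the corresponding vector. The sample avoids a given index $j\in[m]$ with probability $(1-p)^k\geq7/8$. The expected loss of $\sigma$ is therefore at least $\frac78mp$, whereas $\E[\avg(v_0)]\leq\frac34mp$. The difference is at least $mp/8=m/(64k)$.
\end{proof}

It remains to estimate \eqref{eq:shelah}. Let $1\leq m\leq8k$ and $\kappa=2^{m^k}$. Define $x_1=2^{(8k)^k+1}$ and $x_{j+1}=2^{2^{x_j}}$. Since $k\geq2$, every $x\geq x_1$ satisfies $\log\kappa+1\leq x$ and $(2m+1)\log x\leq\log^2x\leq x$. Hence
\[
\kappa^{x^{2m}}+1\leq2^{x^{2m+1}}\leq2^{2^x}.
\]
As $\kappa+1\leq x_1$, induction gives $\Sh(\kappa,j)\leq x_j$ for all $j\leq m$. It follows that $\log^{\star}\Sh(\kappa,m)\leq\log^{\star}k+2m+O(1)$.

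Let $g=\log^{\star}N-\log^{\star}k$. Since $\log^{\star}\exp(N/8)\geq\log^{\star}N-O(1)$, there is a universal constant $C_0\geq0$ such that Lemma \ref{lem:cube} applies whenever $1\leq m\leq\min\{8k,(g-C_0)/2\}$. If $g\geq2C_0+4$, the largest such integer $m$ is at least $\min\{8k,g/4\}$, and so $\price(k,N)\geq\min\{\frac18,\frac g{256k}\}$. If $g<2C_0+4$, the claim follows from part (i).

\section{Applications}\label{app:app}

\subsection{Proper Learning of VC Classes}

We use two standard facts. First, if a class has VC dimension at most $d$, then its dual class has VC dimension less than $2^{d+1}$ \citep{assouad1983}. Second, consider a countable family of measurable sets of VC dimension at most $D$, where $D\geq1$. For every probability measure $\mu$ and every $\eta\in(0,1)$, there is a list of $\lceil C_1D/\eta^2\rceil$ points in which the frequency of each set of the family is within $\eta$ of its measure. Here $C_1\geq1$ is a universal constant \citep{talagrand1994}.

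\begin{proof}(of Corollary \ref{cor:vc})
By the first fact, the sets $\{w\in\Wcal:\ell(w,z)=1\}$, for $z\in\Zcal$, form a countable family of VC dimension less than $2^{d+1}$. For each sample $\mathbf z$, apply the second fact with $\eta=1/k$ to the measure that $\Acal$ outputs on $\mathbf z$. This gives a list of $N=\lceil C_12^{d+1}k^2\rceil$ predictors. The learner that returns the $s$th entry of this list has $N$ seeds, and its risk is at most $\risk_{\Dcal}(\Acal)+1/k$ for every $\Dcal$. Since $\log N/\log k=O(d)$, we have $\lambda=O(\log d)$. Theorem \ref{thm:upper} and Lemma \ref{lem:complete} complete the proof.
\end{proof}

\begin{proof}(of Corollary \ref{cor:leading})
The $0$-$1$ loss class of $\Hcal$ has VC dimension $d$. Applying Corollary \ref{cor:vc} with $\Wcal=\Hcal$ and $k=\lceil\gamma n\rceil\geq2$ gives
\[
\varepsilon_{\mathrm{det}}(n+k)\leq\varepsilon_{\mathrm{rand}}(n)+O\Big(\frac{\log^2d}{\gamma n}\Big)=\varepsilon_{\mathrm{rand}}(n)+O\Big(\frac{\gamma d}{n}\Big).
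\]
It remains to recall why $\varepsilon_{\mathrm{rand}}(n)=\Omega(d/n)$. Take $d$ shattered points, give mass $1/(n+1)$ to each of the first $d-1$, and give the remaining mass to the last. Label the points uniformly at random. Any learner errs with probability $1/2$ on a point that it has not seen, so
\[
\varepsilon_{\mathrm{rand}}(n)\geq\frac{d-1}{2(n+1)}\Big(1-\frac1{n+1}\Big)^n\geq\frac{d-1}{2e(n+1)}.\qedhere
\]
\end{proof}

\subsection{Set-valued Feedback and Gibbs Predictors}

\begin{proof}(of Corollary \ref{cor:labels})
For a sample $\mathbf z$ and an instance $x$, let $\mu_{\mathbf z,x}$ be the distribution of the label that $\Acal$ predicts at $x$. The risk of $\Acal$ depends only on these distributions. Put $N=Kk$, and choose a list of $N$ labels in which each $y\in\Ycal$ appears at least $\lfloor N\mu_{\mathbf z,x}(y)\rfloor$ times. The uniform distribution on this list is within $K/N=1/k$ of $\mu_{\mathbf z,x}$ in total variation.

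Consider the learner that, on seed $s$, predicts at each $x$ the $s$th entry of the corresponding list. It has $N$ seeds, and its risk is at most $\risk_{\Dcal}(\Acal)+1/k$ for every $\Dcal$. Here $\lambda\leq\log(3+\log K)=O(\log\log(4K))$, so the claim follows from Theorem \ref{thm:upper} and Lemma \ref{lem:complete}.
\end{proof}

\end{document}
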